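# How Much Can Least-Squares Communication Speed Up Multi-Learner Nonparametric Teaching?

Claude

*Autonomous unpublished manuscript*

## Abstract

In communicated multi-learner nonparametric teaching (MINT), $d$ kernel learners alternate a gradient step on one example with a least-squares recombination of their models. We ask how much a teacher can gain from this protocol by example selection alone. We use square loss and true labels, let the teacher skip learners, fix the learning rate and the accuracy, and take $d$ large. For binary images with $N$ pixels and the identity kernel, teaching without communication takes $\Omega(N)$ rounds. The random and greedy teachers of MINT need this many in the worst case even with communication. We show that $O(N/\sqrt d)$ rounds suffice for all bounded images when $N\gtrsim d^2$, and we extend this to normalized kernels with small covariance norm. For independent random binary images taught from zero to small error, with $N\ge d^2$, we prove a lower bound of $\Omega(N/(\sqrt d+\log N))$ for every teacher that uses each pixel in at most one round. It is tight for $N\le e^{\sqrt d}$. For the same images with $N\ge d^42^d$, the optimal number of rounds to reach error $\epsilon$, over all teachers, is $(1-\epsilon+o(1))N/d$.

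## 1 Introduction

Iterative machine teaching [1] seeks a short sequence of examples that drives a learner to a target model. The least possible length is the *iterative teaching dimension* (ITD). Zhang et al. extended this problem to kernel learners [2], and then to $d$ learners with different targets [3]. In their communicated MINT, each learner replaces its model in every round by the best linear combination of all current models.

The theory in [3] shows that a communication step does not increase the loss. It does not say how many rounds communication can save. The examples there suggest that the saving depends on a linear relation between the targets and the current models, so one might expect no saving for $d$ independent random images.

We show that unrelated targets allow a speed-up that grows with $d$. The teacher shows a point only to learners whose residuals there have matching signs, so their small steps add up in one linear combination of the models. Least squares never lets the residual of a combination exceed its target in norm. The span of the models must therefore absorb the new kernel function, and then every learner can use it.

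Our contributions, for a fixed learning rate and a small fixed error $\epsilon$, are as follows.

- **A $\sqrt d$ speed-up.** For a normalized kernel with covariance norm $\mu\lesssim d^{-2}$, and targets that are kernel averages of bounded functions, $O(1/(\mu\sqrt d))$ rounds suffice (Theorem 3). Both communicated teachers of [3] need $\Omega(1/\mu)$ rounds in the worst case (Proposition 2).
- **A matching lower bound for single-pass teachers**, which use each pixel in at most one round. For random binary images and $d^2\le N\le e^{\sqrt d}$, their ITD is $\Theta(N/\sqrt d)$ (Theorems 5 and 6).
- **The exact limit at high resolution.** For random binary images and $N\ge d^42^d$, the ITD is $(1-\epsilon+o(1))N/d$ (Theorem 7). No choice of labels or communication matrices does better.

The last two results use the identity kernel and zero initial models.

## 2 Related Works

**Machine teaching.** Classroom teaching [4, 5] gives common examples to learners who share a target and do not communicate. Nonparametric teaching has been extended to neural learners, recently to attention models [6]. To our knowledge, no earlier work proves a speed-up growing with $d$ for the communication rule of [3] on unrelated targets, or a nontrivial limit on that speed-up.

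**Least-squares recombination.** With one learner and unit step size, communicated greedy teaching is Petrova's rescaled pure greedy algorithm [7]. We borrow from it the identity $\|r\|^2=\langle r,f^*\rangle$ for the residual $r$. In networked information aggregation [8], agents regress on the predictions of other agents, and optimal rates in the network depth were obtained recently [9, 10]. Those agents share one target and have no teacher. Activating only the nodes whose signals align is an idea from opportunistic beamforming [11]. What is new here is its effect on repeated least-squares projection.

## 3 Background

**Notation.** Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $K$, and let $K_x=K(x,\cdot)$. We treat elements of $\mathcal H^d$ as matrices with $d$ rows. The norm $\|\cdot\|$ is the Euclidean, Hilbert or Frobenius norm, and $\Pi_V$ is the orthogonal projection onto $V$. We write $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

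**Communicated MINT.** Let $F=(f_1^*,\dots,f_d^*)^\top$ be the targets and $\boldsymbol f^t$ the models. In round $t=0,1,\dots$, the learners first form
$$G_t=A^t\boldsymbol f^t,\qquad A^t\in\arg\min_{A\in\mathbb R^{d\times d}}\|A\boldsymbol f^t-F\|.$$
This is the rule in the formula and pseudocode of [3]. That paper also mentions unit row sums, which its examples do not impose and which we do not impose.

Let $R_t=F-G_t$ have rows $r_{t,i}$. Learner $i$ then receives $(x_i^t,f_i^*(x_i^t))$ and takes a gradient step on the loss $\frac12(y-f(x))^2$ with rate $\eta\in(0,1]$:
$$\boldsymbol f^{t+1}=G_t+\Delta_t,\qquad \Delta_{t,i}=\eta\,r_{t,i}(x_i^t)K_{x_i^t}.$$
The teacher may skip a learner, in which case $\Delta_{t,i}=0$. Random functional teaching (RFT) samples the $x_i^t$ independently. Greedy functional teaching (GFT) maximizes $|r_{t,i}(x)|$. Vanilla MINT sets $A^t=I$.

If $V_t$ is the span of the rows of $\boldsymbol f^t$, least-squares communication gives, for every $u\in\mathbb R^d$,
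$$u^\top R_t=(I-\Pi_{V_t})u^\top F,\qquad u^\top R_{t+1}=(I-\Pi_{V_{t+1}})u^\top(R_t-\Delta_t).\tag{1}$$

## 4 The limits of communicated MINT

We first fix the setting and record baselines. We then give a general teacher with a $\sqrt d$ speed-up, prove matching bounds for single-pass teaching, and treat high resolution.

### 4.1 Teaching settings

**Assumption 1.** The kernel satisfies $K(x,x)=1$. There are a distribution $\mathbb P$ and a number $\mu>0$ with $\mathbb E_{x\sim\mathbb P}\,h(x)^2\le\mu\|h\|^2$ for all $h\in\mathcal H$. The targets are $f_i^*=\mu^{-1}\mathbb E_{x\sim\mathbb P}[\phi_i(x)K_x]$, where $|\phi_i|\le1$.

By Cauchy–Schwarz, $\|f_i^*\|^2\le1/\mu$. We therefore normalize the error as
$$\mathcal E_t=\frac{\mu}{d}\|R_t\|^2.$$
It bounds the learners' average mean squared error under $\mathbb P$. No gradient or communication step increases the residual norm of any learner.

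In the **pixel model**, the domain is $[N]$, the kernel is $K(x,x')=\mathbf 1[x=x']$, the distribution $\mathbb P$ is uniform, and $\mu=1/N$. The targets are arbitrary images in $[-1,1]^N$, and $\mathcal E_t$ is the mean squared error. A *binary* target lies in $\{\pm1\}^{d\times N}$, and a *random binary* target is uniform on this set. The Gaussian kernel $\exp(-\|x-x'\|^2/4)$ of [3], on $N$ points of $\mathbb Z^2$, also fits Assumption 1, with $\mu=13/N$ and blurred images as targets.

**Proposition 2 (Baselines).** In the pixel model with binary targets, the following hold.

(a) In vanilla MINT with $\boldsymbol f^0=0$, every teacher has $\mathcal E_t\ge1-2\eta t/N$.

(b) For identical targets, $\boldsymbol f^0=0$ and a common tie-breaking rule, communicated GFT has $\mathcal E_t\ge1-t/N$.

(c) Let the targets be pairwise orthogonal on each half of the pixels. Let $\boldsymbol f^0$ equal $F$ on one half and zero on the other. For fixed $d,\eta,\theta$ and $N\to\infty$, communicated RFT with uniform sampling has $\mathcal E_{\lfloor\theta N\rfloor}\to\frac12e^{-(2\eta-\eta^2)\theta}$ in probability.

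(d) If $\boldsymbol f^0=0$, then $\mathcal E_t\ge1-dt/N$ for all examples, labels, learning rates and matrices $A^t$.

Thus the teachers of [3] need $\Omega(N)$ rounds in the worst case, and no teacher starting from zero can go below order $N/d$. All proofs are in the Appendix.

### 4.2 Coherent functional teaching

Our teacher splits the learners into about $\sqrt d$ blocks and gives each learner a fixed sign. It assigns a point to a block and shows it only to members whose residuals there, multiplied by their signs, agree in sign. We call this *coherent functional teaching* (CFT).

**Theorem 3 (Convergence for CFT).** There is an absolute constant $C$ with the following property. Suppose that Assumption 1 holds, that $\epsilon\in(0,1)$, that $\eta\sqrt d\ge C\epsilon^{-6}$, and that $\mu\le\epsilon^2/(Cd^2)$. From any initial models, CFT reaches $\mathcal E_T\le\epsilon$ with
$$T\le\frac{C}{\epsilon^{8}\,\eta\,\mu\sqrt d}.$$

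No relation among the targets is required. The teacher, specified fully in the proof, knows $K$ and $\eta$ and observes the models.

The scale $\sqrt d$ comes from a balance. With $k$ blocks and $k$ points per round, a block's normalized signed sum receives a step of squared size about $\eta^2d/k$. Its residual at those points has squared size about $k$. The step dominates as long as $k\ll\eta\sqrt d$.

### 4.3 Single-pass teaching

For the rest of this section we use the pixel model with $\boldsymbol f^0=0$. A teacher is **single-pass** if it uses each pixel in at most one round, possibly for many learners. It may inspect the whole target and plan all rounds in advance.

Let $S_t$ be the set of pixels used in round $t$, and let $n_t=|S_t|$. Let $P_t,D_t\in\mathbb R^{d\times n_t}$ be the restrictions of $F$ and $\Delta_t$ to $S_t$. With $+$ denoting the pseudoinverse, put
$$\Gamma_t=G_tG_t^\top,\qquad\Theta_t=D_t^\top(\Gamma_t+D_tD_t^\top)^+D_t,\qquad W_t=I-\Theta_t.$$

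**Lemma 4 (Exact single-pass dynamics).** For a single-pass teacher, $0\preceq W_t\preceq I$ and
$$\Gamma_{t+1}=\Gamma_t+P_tP_t^\top-\Lambda_t,\qquad\Lambda_t=(P_t-D_t)W_t(P_t-D_t)^\top.\tag{2}$$
Consequently,
$$R_TR_T^\top=\sum_{x\text{ unused}}F(x)F(x)^\top+\sum_{t<T}\Lambda_t\preceq FF^\top.\tag{3}$$
If $\operatorname{tr}\Theta_t\ge2k$ for an integer $k\ge1$, then some $U\in\mathbb R^{d\times k}$ with orthonormal columns satisfies $\operatorname{tr}(U^\top\Gamma_tU)\le\|D_t\|^2$.

For random targets, a simple form of CFT suffices. Fix $k$ disjoint blocks of $\lfloor d/k\rfloor$ learners. In each round, take the next $k$ pixels, and show the $a$-th of them to those learners in block $a$ whose label there is $+1$. This teacher never observes the models.

**Theorem 5 (Single-pass upper bound).** For a random binary target and $1\le k\le\sqrt d$, this teacher satisfies
$$\mathbb E\,\mathcal E_{\lceil N/k\rceil}\le\frac{Ck^2}{\eta^2d}.$$

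**Theorem 6 (Single-pass lower bound).** There are absolute constants $c,\epsilon_0>0$ with the following property. Let $N\ge d^2$ and let $F$ be a random binary target. With probability tending to one as $d\to\infty$, uniformly in $N$, every single-pass teacher and every $\eta\in(0,1]$ satisfy
$$\mathcal E_T\le\epsilon_0\quad\Longrightarrow\quad T\ge\frac{cN}{\eta\sqrt d+\log N}.$$
This remains true if the teacher may choose arbitrary labels in $[-1,1]$ and arbitrary learning rates in $[0,\eta]$.

Fix $\eta$ and $\epsilon\le\epsilon_0$, and let $d$ be large. Theorems 5 and 6, with Markov's inequality, show that the single-pass ITD is $\Theta(N/\sqrt d)$ with probability at least $0.99$ whenever $d^2\le N\le e^{\sqrt d}$.

The idea of the lower bound is as follows. By Lemma 4, absorbing many pixels at once requires many nearly vanishing combinations of the models. Every absorbed pixel adds random content to those combinations, and the gradient steps are too small to remove it fast enough.

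### 4.4 Teaching at high resolution

The term $\log N$ in Theorem 6 cannot be dropped. At exponential resolution, many pixels carry nearly the same label vector, and one vanishing combination can absorb $d$ of them together.

**Theorem 7 (Optimal linear speed-up).** Let $d$ be sufficiently large, let $d^{-1/2}\le\eta\le1$, and let $N\ge d^42^d$. Let $F$ be a binary target in which every vector of $\{\pm1\}^d$ occurs as a column at least $(1-\frac1{2\sqrt d})N2^{-d}$ times. Then some single-pass teacher achieves
$$\mathcal E_t\le1-\frac{dt}N+\frac C{\sqrt d}\qquad\text{for all }t\le N/d.$$
It shows each pixel to at most one learner, and only with label $+1$. A random binary target satisfies the hypothesis with probability tending to one.

By Proposition 2(d), this whole learning curve is optimal up to $O(d^{-1/2})$. For fixed $\epsilon\in(0,1)$, the ITD over all teachers is therefore $(1-\epsilon+O(d^{-1/2}))N/d$. Each learner sees at most a $1/d$ fraction of its image, and the rest reaches it through the matrices $A^t$.

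## 5 Concluding Remarks and Future Work

Example selection alone improves the worst-case round count of communicated MINT by a factor of order $\sqrt d$. On random binary images of polynomial resolution, this factor is optimal among single-pass teachers. At exponential resolution, the optimum over all teachers has order $d$.

For teachers that revisit pixels at polynomial resolution, the ITD remains between orders $N/d$ and $N/\sqrt d$. We have not optimized the constants or the dependence on $\epsilon$, and the results say little about small classes such as three colour channels.

## Appendix: Detailed Proofs

We use two standard facts about uniform random signs.

- **(HW)** [12] For a sign vector $p$ and a fixed orthogonal projection $\Pi$ of rank $r$, we have $\Pr\big[\,|\|\Pi p\|^2-r|>r/2\,\big]\le2e^{-cr}$.
- **(OP)** [13, Theorem 4.4.5] A $d\times n$ sign matrix has operator norm at most $C(\sqrt d+\sqrt n)$ with probability at least $1-2e^{-d}$.

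Within a round we drop the index $t$ and mark the next state by a prime.

### Proof of Proposition 2

In (a), residual entries stay in $[-1,1]$, so a step lowers a learner's squared error by at most $2\eta$. In (b), all learners have the same model and receive the same pixel, so the models are supported on at most $t$ pixels. In (d), they are supported on at most $dt$ pixels.

For (c), implied constants may depend on $d,\eta,\theta$. Put $\Sigma_t=R_tR_t^\top$, so that $\Sigma_0=NI/2$ and $G_tG_t^\top=NI-\Sigma_t$. Let $m_t$ be the maximum of $1$ and the absolute entries of $G_t$. Fix $M>1$. Stop when $m_t>M$, when $\|\Sigma_t\|_{\rm op}>3N/4$, or at time $\lfloor\theta N\rfloor$.

Before stopping, $H=G+\Delta$ satisfies $HH^\top\succeq NI/5$ for large $N$. The next communication matrix obeys
$$A'-I=(R\Delta^\top-\Delta H^\top)(HH^\top)^{-1},\qquad\|A'-I\|=O\Big(\frac1N\sum_i(1+\|G(x_i)\|^2)\Big).$$
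Since $\|G\|^2\le dN$, the last bound has conditional mean $O(1/N)$, independently of $M$. A gradient step does not increase $m$, and communication increases $\log m$ by $O(\|A'-I\|)$. Hence the first stopping condition occurs with probability $O(1/\log M)$.

Also, $\Sigma'=(R-\Delta)(R-\Delta)^\top+O(M^4/N)$. Averaging over the examples gives
$$\Sigma'=\Sigma-\frac{2\eta\Sigma-\eta^2\operatorname{diag}\Sigma}{N}+O(M^4/N)+\xi,$$
where $\xi$ is a martingale difference of size $O(M^2)$. Solve this linear recursion entrywise and apply Doob's inequality. Uniformly up to the stopping time,
$$\Sigma_t/N-\tfrac12e^{-(2\eta-\eta^2)t/N}I\to0$$
in probability. The second stopping condition therefore has probability $o(1)$. Letting $M\to\infty$ proves (c). ∎

### Proof of Theorem 3

Set
$$\delta=\epsilon/4,\qquad q=1/288,\qquad k=\lfloor\eta\delta^2\sqrt d/384\rfloor,\qquad n=\lfloor\delta^4k/8\rfloor.$$
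The hypotheses give $\max(1,c\epsilon^6\eta\sqrt d)\le n\le\sqrt d$.

Partition the learners into $k$ nonempty blocks $B_b$ of size at most $2d/k$. Let $u_b$ have entries $\pm|B_b|^{-1/2}$ on $B_b$ and zero elsewhere. Choose the signs so that $\|u_b^\top F\|^2\le1/\mu$, which random signs achieve on average. Let $U=(u_1,\dots,u_k)$. By (1), the potential $\Phi=\|U^\top R\|^2$ always lies in $[0,k/\mu]$.

Consider a round with $\mathcal E>\epsilon$.

*Step 1: choosing points.* Since $\|r_i\|^2=\langle r_i,f_i^*\rangle\le\mu^{-1}\mathbb E|r_i(x)|$, we have $\mathbb E\|R(x)\|_1>4\delta d$. Choose $x_1,\dots,x_n$ successively. At each choice, let $Z$ be spanned by $V$ and the kernel functions already chosen. Then $\dim Z\le2d$, so $\mathbb E\|\Pi_ZK_x\|^2\le2d\mu$. Each of the four terms of
$$\psi(x)=1+\frac{\|R(x)\|^2}d+\frac{\|U^\top R(x)\|^2}k+\frac{\|\Pi_ZK_x\|^2}{2d\mu}$$
has mean at most one. Hence some $x$ satisfies $\delta\psi(x)\le\|R(x)\|_1/d\le\sqrt{\psi(x)}$, and so $\psi(x)\le\delta^{-2}$. Taking this $x$ as $x_a$ gives
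$$\|R(x_a)\|_1\ge\delta d,\quad\|R(x_a)\|^2\le\frac d{\delta^2},\quad\|U^\top R(x_a)\|^2\le\frac k{\delta^2},\quad\|\Pi_ZK_{x_a}\|\le\frac1{4n}.\tag{4}$$
The last inequality uses the hypothesis on $\mu$.

For $z\in\mathbb R^n$, write $h_z=\sum_az_aK_{x_a}$. The Gram matrices of the $K_{x_a}$ and of the $(I-\Pi_V)K_{x_a}$ differ from $I$ by at most $1/(2n)$ in each entry. Thus
$$\tfrac12\|z\|^2\le\|(I-\Pi_V)h_z\|^2\le\|h_z\|^2\le2\|z\|^2.\tag{5}$$
For $J\subseteq[n]$, let $Z_J=V+\operatorname{span}\{K_{x_a}:a\in J\}$. By (5),
$$\|\Pi_{Z_J}r\|^2\le2\sum_{a\in J}r(x_a)^2\qquad\text{for every }r\perp V.\tag{6}$$

*Step 2: assigning points.* Any $n$ blocks contain at most $\delta^4d/4$ learners. By (4) and Cauchy–Schwarz, they carry at most $\delta d/2$ of $\|R(x_a)\|_1$. We can therefore assign distinct blocks $B_{b(a)}$ to the points so that $B_{b(a)}$ carries at least $\delta d/(2k)$ of $\|R(x_a)\|_1$. The set $L$ of learners outside the assigned blocks satisfies
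$$\sum_{i\in L}r_i(x_a)^2\ge\delta^2d/4\qquad\text{for every }a.\tag{7}$$

Split $B_{b(a)}$ by the sign of $(u_{b(a)})_ir_i(x_a)$. The part with the larger sum of $|r_i(x_a)|$ is the audience of $x_a$. *Playing $J$* means showing each $x_a$, $a\in J$, to its audience and skipping all other learners. Write the resulting update as $\Delta_J=\sum_{a\in J}D_aK_{x_a}$ with $D_a\in\mathbb R^d$. Let $V_J\subseteq Z_J$ be the span of the rows of $G+\Delta_J$.

For $a\in J$ we have $u_{b(a)}^\top\Delta_J=\omega_aK_{x_a}$, where
$$\omega_a^2\ge\frac{\eta^2\delta^2d}{32k}\ge\frac{16k}{q\delta^2}.$$

*Step 3: the potential.* Let $r=u_b^\top R$. Playing $J$ does not change the component of $r$ orthogonal to $Z_J$. By (1),
$$\|r'\|^2-\|r\|^2=\|(I-\Pi_{V_J})(\Pi_{Z_J}r-u_b^\top\Delta_J)\|^2-\|\Pi_{Z_J}r\|^2\ge\tfrac12\operatorname{dist}(u_b^\top\Delta_J,V_J)^2-2\|\Pi_{Z_J}r\|^2.$$
Summing over $b$ and using (4) and (6) gives
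$$\Phi'-\Phi\ge\frac{8k}{q\delta^2}\sum_{a\in J}\operatorname{dist}(K_{x_a},V_J)^2-\frac{4nk}{\delta^2}.\tag{8}$$

Let $W$ be the Gram matrix of the functions $(I-\Pi_{V_{[n]}})K_{x_a}$. By (5), $W\preceq2I$. If $\operatorname{tr}W\ge qn$, the teacher plays $[n]$. We call this a *loading round*. By (8), it raises $\Phi$ by at least $4nk/\delta^2$.

*Step 4: otherwise the error drops.* Suppose $\operatorname{tr}W<qn$. We first show that, for $z$ supported on $J$,
$$\operatorname{dist}(h_z,V_J)\le3\sqrt{z^\top Wz}.\tag{9}$$
Choose $v$ so that $e=h_z-v^\top(G+\Delta_{[n]})$ has $\|e\|^2=z^\top Wz$. Put $\tilde z_a=z_a-v^\top D_a$. Then $e=h_{\tilde z}-v^\top G$, and (5) gives $\|\tilde z\|^2\le2\|e\|^2$. The function
$$h_z-v^\top(G+\Delta_J)=e-\sum_{a\notin J}\tilde z_aK_{x_a}$$
thus has norm at most $3\|e\|$, which proves (9).

The set $J_0=\{a:W_{aa}\le2q\}$ has at least $n/2$ elements. Form $J$ by keeping each of them independently with probability $q$. Fix $i\in L$, and let $\bar z$ and $z$ be the restrictions of $(r_i(x_a))_a$ to $J_0$ and $J$. This learner is skipped, so its squared error drops by $\|\Pi_{V_J}r_i\|^2$. By (5), (6) and (9),
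$$\|z\|^2=\langle\Pi_{V_J}r_i,h_z\rangle+\langle\Pi_{Z_J}r_i,(I-\Pi_{V_J})h_z\rangle\le\sqrt2\,\|z\|\Big(\|\Pi_{V_J}r_i\|+3\sqrt{z^\top Wz}\Big).$$
Hence $\|z\|^2\le4\|\Pi_{V_J}r_i\|^2+36z^\top Wz$. Moreover,
$$\mathbb E\|z\|^2=q\|\bar z\|^2,\qquad\mathbb E\,z^\top Wz\le q^2\bar z^\top W\bar z+q\sum_{a\in J_0}W_{aa}\bar z_a^2\le4q^2\|\bar z\|^2.$$
Since $144q=1/2$, we get $\mathbb E\|\Pi_{V_J}r_i\|^2\ge q\|\bar z\|^2/8$. Sum over $i\in L$ and use (7). Some $J$ then lowers $\|R\|^2$ by at least $q\delta^2nd/64$, and the teacher plays it.

*Step 5: counting.* Since $\|R_0\|^2\le d/\mu$, Step 4 occurs at most $T_1=64/(q\delta^2n\mu)$ times. By (8), each occurrence lowers $\Phi$ by at most $4nk/\delta^2$. Since $\Phi\in[0,k/\mu]$, there are at most $T_1+\delta^2/(4n\mu)$ loading rounds. The total is at most $C/(\epsilon^8\eta\mu\sqrt d)$. ∎

### Proof of Lemma 4

The rows of $G$ vanish on $S$, so $(G+\Delta)(G+\Delta)^\top=\Gamma+DD^\top$. Hence $\Theta$ is the $S\times S$ block of $\Pi_{V'}$, and $0\preceq W\preceq I$.

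The restriction of $R$ to $S$ is $P$. The remaining part of $R$ is orthogonal to the rows of $G$ and to all functions supported on $S$, and therefore to $V'$. By (1),
$$R'R'^\top=RR^\top-PP^\top+(P-D)W(P-D)^\top.$$
Together with $\Gamma=FF^\top-RR^\top$, this gives (2) and (3). The argument applies to any $\Delta$ supported on $S$.

For the last claim, let $U$ consist of eigenvectors for the $k$ smallest eigenvalues of $\Gamma$. Let $\nu$ be the next eigenvalue. We may assume $\nu>0$. If $U^\top Dz=0$, then
$$z^\top\Theta z=\max_v\big[2v^\top Dz-v^\top(\Gamma+DD^\top)v\big]\le\|Dz\|^2/\nu.$$
These $z$ form a subspace of codimension at most $k$. Thus $2k\le\operatorname{tr}\Theta\le k+\|D\|^2/\nu$, and $\operatorname{tr}(U^\top\Gamma U)\le k\nu\le\|D\|^2$. ∎

### Proof of Theorem 5

Let $m=\lfloor d/k\rfloor$, and let the columns of $U$ be the normalized block indicators. By (3), $\sum_t\|U^\top(P_t-D_t)W_t^{1/2}\|^2\le\|U^\top F\|^2$. Since also $\sum_t\|U^\top P_t\|^2\le\|U^\top F\|^2$,
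$$\sum_t\|U^\top D_tW_t^{1/2}\|^2\le4\|U^\top F\|^2.\tag{10}$$
The right side has mean $4kN$. Here we count all pixels taken in round $t$ as part of $S_t$, allowing zero columns in $D_t$.

Call a round good if each of its pixels is shown to at least $m/4$ learners and $\|P_t\|_{\rm op}\le C\sqrt d$. By Hoeffding's inequality and (OP), a round is bad with probability at most $ke^{-m/8}+2e^{-d}$. This is at most $C/d$, because $m\ge\sqrt d/2$.

In a good round, $U^\top D_t$ is diagonal with entries at least $\eta\sqrt m/4$. Therefore
$$\operatorname{tr}\Lambda_t\le Cd\operatorname{tr}W_t\le\frac{Cd}{\eta^2m}\|U^\top D_tW_t^{1/2}\|^2.$$
In a bad round, $\operatorname{tr}\Lambda_t\le dn_t$. By (3) and (10), the expected error is at most $Ck/(\eta^2m)+C/d\le Ck^2/(\eta^2d)$. ∎

### Proof of Theorem 6

**Lemma 8.** For each $\gamma\in(0,1)$ there is $c_\gamma\in(0,1)$ with the following property. Let $n\le m$, let $U\in\mathbb R^{d\times m}$ have orthonormal columns, and let $P$ be a uniform $d\times n$ sign matrix. The probability that $P^\top UU^\top P$ has more than $\gamma n$ eigenvalues below $c_\gamma m$ is at most $6^ne^{-c_\gamma mn}$.

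*Proof.* Consider the first $\lceil(1-\gamma/3)n\rceil$ columns of $U^\top P$. Call one *short* if its squared distance from the span of its predecessors is below $\gamma m/6$. That span has codimension at least $\gamma m/3$. By (HW), each column is short with conditional probability at most $2e^{-c\gamma m}$. Hence more than $\gamma n/3$ are short with probability at most $4^ne^{-c\gamma^2mn}$. Also by (HW), $\|U^\top P\|^2\le2mn$ except with probability $2e^{-cmn}$.

Outside these events, at least $(1-2\gamma/3)n$ of the columns considered are not short. Their Gram matrix divided by $m$ has determinant at least $(\gamma/6)^n$ and trace at most $2n$. If it had more than $\gamma n/3$ eigenvalues below $\rho<1$, the inequality $x\le e^x$ would bound its determinant by $\rho^{\gamma n/3}e^{2n}$. This is impossible for a small enough $\rho=\rho(\gamma)$. Interlacing completes the proof. ∎

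We turn to the theorem. If $\log N\ge c_0d$, for a small constant $c_0$, it follows from Proposition 2(d). So assume $\log N<c_0d$.

*Step 1: properties of the target.* With probability $1-o(1)$, the following hold for suitable absolute constants.

**(R1)** $\|F\|_{\rm op}^2\le CN$.

**(R2)** For every set $S$ of $n\le d$ pixels, at most $n/64$ eigenvalues of $F_S^\top F_S$ are below $c_1d$.

**(R3)** Let $C_0\log N\le k\le d$, and let $U\in\mathbb R^{d\times k}$ have orthonormal columns. Call a $k$-set $S$ *thin* if $F_S^\top UU^\top F_S$ has more than $k/2$ eigenvalues below $c_2k$. For all such $k$ and $U$, every family of disjoint thin sets has at most $Cd\log d/k$ members.

Property (R1) follows from (OP). Property (R2) follows from Lemma 8 with $U=I$, since $\sum_{n\ge1}(6Ne^{-c_1d})^n=o(1)$ for small $c_0$.

For (R3), put $c_2=c_{1/2}/4$. Take an operator-norm net of the matrices $U$ with radius $\sqrt{c_2/d}$ and size $e^{Cdk\log d}$. Since $\|F_S\|_{\rm op}\le\sqrt{dk}$, a set that is thin for $U$ satisfies the event of Lemma 8, with $\gamma=1/2$, at the nearest net point. Disjoint sets are independent. For a fixed net point, $\ell$ disjoint such sets therefore exist with probability at most
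$$\big((6N)^ke^{-c_{1/2}k^2}\big)^\ell\le e^{-ck^2\ell},$$
provided $C_0$ is large. Taking $\ell=\lceil Cd\log d/k\rceil$ permits a union bound over the net and over $k$.

The rest of the proof is deterministic. About the updates it uses only $n_t\le d$ and $\|D_t\|^2\le\eta^2d$. These also hold for the more general labels and rates in the statement.

*Step 2: many pixels lie in large, efficient rounds.* Suppose $\mathcal E_T\le\epsilon_0$. We may assume $N/(16T)\ge2C_0\log N$, since otherwise we are done. In particular $T=o(N)$. Let $k_0$ be the largest power of two not exceeding $N/(16T)$.

Call a round *efficient* if $\operatorname{tr}W_t\le n_t/32$. In any other round, (R2) gives $\|P_tW_t^{1/2}\|^2\ge c_1dn_t/64$, and so
$$\operatorname{tr}\Lambda_t\ge c_1dn_t/128-d.$$
By (3), the unused pixels and the pixels of inefficient rounds number at most $C(\epsilon_0N+T)$. This is at most $N/4$ for small $\epsilon_0$ and large $d$. Rounds with $n_t<4k_0$ contain at most $N/4$ pixels.

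For $k=k_0,2k_0,4k_0,\dots$, let $N_k$ count the pixels in efficient rounds with $4k\le n_t<8k$. We say these rounds have *scale* $k$. We have shown that $\sum_kN_k\ge N/2$.

*Step 3: bounding one scale.* Let $t$ be the last round of scale $k$. Since $\operatorname{tr}\Theta_t\ge2k$, Lemma 4 gives $U\in\mathbb R^{d\times k}$ with $\operatorname{tr}(U^\top\Gamma_tU)\le\eta^2d$. Expanding (2), every round $s$ satisfies
$$\operatorname{tr}\big(U^\top(\Gamma_{s+1}-\Gamma_s)U\big)\ge\|U^\top P_s\Theta_s^{1/2}\|^2-2\eta\sqrt d\,\|U^\top P_s\|-\eta^2d.$$
Sum over $s<t$, and use Cauchy–Schwarz and (R1):
$$\sum_{s<t}\|U^\top P_s\Theta_s^{1/2}\|^2\le\eta^2dT+C\eta\sqrt{dTkN}.\tag{11}$$

Choose $k$ pixels from each earlier round of scale $k$. By (R3), at most $Cd\log d/k$ of these sets are thin. In each remaining round, interlacing shows that $P_s^\top UU^\top P_s$ has at least $k/2$ eigenvalues of size at least $c_2k$. Since $\operatorname{tr}W_s\le k/4$, that round contributes at least $c_2k^2/4$ to the left side of (11). A round of scale $k$ has fewer than $8k$ pixels, so
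$$N_k\le C\Big(d\log d+\eta\sqrt{dTN/k}+\eta^2dT/k\Big).$$

Finally, sum over the $O(\log d)$ scales, using $k_0\ge N/(32T)$:
$$N/2\le C\big(d\log^2d+\eta\sqrt d\,T+\eta^2dT^2/N\big).$$
Since $N\ge d^2$, this forces $\eta\sqrt d\,T\ge cN$. ∎

### Proof of Theorem 7

The claim about random targets follows from Chernoff's inequality and a union bound over the $2^d$ sign vectors. We first treat even $d$. Put
$$u=\mathbf 1/\sqrt d,\qquad Q=I-uu^\top,\qquad T_0=\lceil N/d^2\rceil,\qquad T=\lfloor(1-3/\sqrt d)N/d\rfloor.$$

*Step 1: a random schedule.* Draw independent $d\times d$ sign matrices $P_0,\dots,P_{T-1}$ as follows.

1. For $t<T_0$, set $m=0$. Otherwise draw $m=|\operatorname{Bin}(d,\frac12)-d/2|$, replacing the value $d/2$ by $0$.
2. Choose a uniform partition $[d]=B_+\cup B_-\cup B_0$ with $|B_\pm|=d/2-m$. Independently, choose a uniform sign vector $\sigma$ with sum zero.
3. Let column $i$ be $\mathbf 1_{B_+}-\mathbf 1_{B_-}+\sigma_i\mathbf 1_{B_0}$. If its $i$-th entry is $-1$, swap that entry with a uniformly chosen $+1$ entry.

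In round $t$, learner $i$ receives a fresh pixel whose label vector is column $i$ of $P_t$. Thus $D_t=\eta I$, and $\Theta_t=\eta^2(\Gamma_t+\eta^2I)^{-1}$ depends only on earlier rounds.

The law of $P_t$ is invariant under simultaneous permutations of rows and columns. Column $i$ has sum $2m\sigma_i$, and its squared distance from $\mathbf 1_{B_+}-\mathbf 1_{B_-}$ is at most $2m+8$. Since $\mathbb E(2m)^2\le d$, the vector $y_t=P_t^\top u=2m\sigma/\sqrt d$ and the matrix $P_t$ satisfy
$$\mathbb Ey_t=0,\qquad\mathbb Ey_ty_t^\top\preceq2Q,\qquad\mathbb E\|y_t\|^2\le d,\qquad\mathbb E\|P_tQ\|^2\le d(\sqrt d+8).\tag{12}$$

We check that enough pixels are available. By symmetry, a round $t\ge T_0$ requests each sign vector at most $d2^{-d}\big(1+2/\binom d{d/2}\big)$ times in expectation. An earlier round requests it at most $d/\binom d{d/2}$ times in expectation. Since $\binom d{d/2}\ge2^d/\sqrt{2d}$, the expected total is at most $(1-1/\sqrt d)N2^{-d}$ for large $d$. Each round contributes at most $d$ requests. By Chernoff's inequality, no supply is exceeded except with probability $2^de^{-cd^2}$. Below, $\Gamma_t$ is defined by (2) whether or not this event holds.

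*Step 2: one combination stays nearly zero.* Put $\kappa_t=u^\top\Gamma_tu$ and $\ell_t=u^\top W_tu$. By (2),
$$\kappa_{t+1}=\kappa_t-\eta^2\ell_t+2\eta\,y_t^\top W_tu+y_t^\top\Theta_ty_t.\tag{13}$$
For $t<T_0$ we have $y_t=0$, and hence $\ell_t=\kappa_{t+1}=0$.

Let $\beta=N/(4d)$. Let $\tau$ be the first $t\ge T_0$ at which $a^\top\Gamma_ta<\beta$ for some unit vector $a\perp u$, capped at $T$. For $T_0\le t<\tau$, the second smallest eigenvalue of $\Gamma_t$ is at least $\beta$. If $v$ is a unit eigenvector for the smallest one, then $\kappa_t\ge\beta\,v^\top Qv$ and $\Theta_t\preceq vv^\top+\beta^{-1}I$. Therefore
$$\operatorname{tr}(Q\Theta_t)\le(\kappa_t+d)/\beta.$$
By (12) and (13), the process $X_t=\kappa_t+d+\eta^2\sum_{s<t}\ell_s$ satisfies $\mathbb E[X_{t+1}\mid\text{past}]\le(1+2/\beta)X_t$ at these times. Since $X_{T_0}=d$, we obtain $\mathbb E\sum_{s<\tau}\ell_s\le e^8d/\eta^2\le Cd^2$. By Markov's inequality, with probability $1-O(d^5/N)$,
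$$\sum_{s<\tau}\ell_s\le\frac N{16d^3}.\tag{14}$$

*Step 3: the other combinations grow.* Since $0\preceq W_t\preceq I$, we have $W_t\preceq2\ell_tuu^\top+2Q$. With $w_t=(P_t-\eta I)u$, which has norm at most $d$, this gives
$$\Lambda_t\preceq2\ell_tw_tw_t^\top+4P_tQP_t^\top+4I.\tag{15}$$
Hence $\Gamma_{t+1}-\Gamma_t\succeq M_t-2d^2\ell_tI$, where
$$M_t=P_tP_t^\top-4P_tQP_t^\top-4I.$$
By permutation invariance, $\mathbb EM_t$ acts on $u^\perp$ as a scalar. By (12), for large $d$ this scalar is at least
$$\frac{d^2-d-4d(\sqrt d+8)}{d-1}-4\ge\frac d2.$$

The $M_t$ are independent and $\|M_t\|\le Cd^2$. By Kolmogorov's inequality, with probability $1-O(d^5/N)$ all partial sums of $M_t-\mathbb EM_t$ have norm at most $N/(8d)$. On this event and (14), every unit $a\perp u$ satisfies
$$a^\top\Gamma_\tau a\ge\frac{dT_0}2-\frac N{8d}-\frac N{8d}\ge\beta.$$
Thus $\tau=T$.

*Step 4: the error.* By (12), $\sum_{t<T}\|P_tQ\|^2\le2N(\sqrt d+8)$ with probability at least $1/2$. For large $d$, some schedule therefore satisfies all the events above. For that schedule, (14) and (15) give $\sum_{t<T}\operatorname{tr}\Lambda_t\le CN\sqrt d$. By (3),
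$$\mathcal E_t\le1-\frac{dt}N+\frac C{\sqrt d}\qquad(t\le T).$$
Skipping all learners after time $T$ extends the bound to $t\le N/d$, with a larger $C$.

*Step 5: odd $d$.* Let $e=d-1$. Let $u$ be the normalized indicator of $[e]$, and keep the definitions of $Q$, $T_0$ and $T$. Draw the upper left $e\times e$ block of $P_t$ as in Step 1, with $e$ in place of $d$. Append a last row equal to $\zeta_t\mathbf 1^\top$, where $\zeta_t$ is an independent uniform sign. Round $t$ uses these $e$ pixels for the first $e$ learners and skips learner $d$.

Each sign vector in dimension $d$ is requested half as often as its restriction to $[e]$, so the supply estimate is unchanged. To keep square matrices, pad $P_t$ with a zero column and put $D=\eta E$, where $E=\operatorname{diag}(1,\dots,1,0)$. This does not change (2).

Let $\hat\Gamma_t$ be the Gram matrix of the first $e$ rows of $G_t$ after projection onto the orthogonal complement of its last row. The upper left block of $\Theta_t$ is $\eta^2(\hat\Gamma_t+\eta^2I)^{-1}$, and its other entries vanish. Now $a^\top\hat\Gamma_ta$ is the minimum of $(a,b)^\top\Gamma_t(a,b)$ over $b\in\mathbb R$. Hence $u^\top\hat\Gamma_tu\le\kappa_t$, and before time $\tau$ we have $\hat\Gamma_t\succeq\beta$ on the orthogonal complement of $u$ in $\mathbb R^e$. Step 2 therefore applies, with $v$ taken from $\hat\Gamma_t$.

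The new row of $P_t$ is annihilated by $Q$, so (12) and (15) still hold. By the symmetry of $\zeta_t$, the matrix $\mathbb EM_t$ is block diagonal. Its last entry is $e-4$, and its upper left block is that of the even case. Thus $\mathbb EM_t\succeq d/2$ on $u^\perp$ for large $d$. Steps 3 and 4 then give $\mathcal E_t\le1-et/N+C/\sqrt d$, which implies the claim because $t/N\le1/d$. ∎
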